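# Vertex Collapse and Lower Bounds for Stein Control Functionals with a Product Boundary Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control functionals converge faster than Monte Carlo when the integrand lies in a Hilbert space built from a Stein operator. We show that smoothness of the integrand cannot replace this hypothesis. The setting is that of independent samples from a smooth positive density on $[0,1]^d$, $d\ge2$, and a fixed Sobolev kernel multiplied by the boundary function $\prod_l x_l(1-x_l)$ of Oates, Cockayne, Briol and Girolami. The weights of the resulting quadrature rule concentrate at the vertices. For a continuous integrand, the rule is consistent exactly when the integrand equals its integral at every vertex. Otherwise, the unbiased sample-splitting estimator cannot beat the Monte Carlo rate. For the mean of one coordinate, with $n$ samples split in fixed proportion, its root mean square error is at least of order $n^{-2/\sqrt d}$, and is polynomially worse than Monte Carlo when $d\ge13$. For smooth integrands outside the Hilbert space, the best exponent attainable in probability by ridge regularisation tends to $\frac12+\frac1d$ as the kernel becomes smoother. A coordinate-wise boundary function removes the obstruction.

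## 1 Introduction

We study estimators of
$$\Pi f:=\int f\,\mathrm d\Pi$$
that use $n$ samples from $\Pi$, together with the values of $f$ and of the score $\nabla\log\pi$ at those samples. The control functional method of Oates, Girolami and Chopin (2017) fits $f$ in a space $\mathcal H_+$ whose elements have known integrals, and then averages the residual.

Oates, Cockayne, Briol and Girolami (2019), henceforth OCBG, proved an error bound of order
$$n^{-\frac12-\frac{a\wedge b}{d}+\epsilon},\tag{1}$$
where $a$ and $b$ measure the smoothness of the density and the kernel. Their theorem assumes that $f\in\mathcal H_+$. They left the case $f\notin\mathcal H_+$ open, and suggested that it might follow the theory of misspecified kernel approximation. In that theory the rate is governed by the smoothness of $f$.

**Main Contribution:** For the kernel construction used in the simulations of OCBG, no such extension is possible. We characterise the $C^\infty$ integrands that lie in $\mathcal H_+$. For every other $C^\infty$ integrand, the root mean square error is at least of order $n^{-1/2-1/d}$, however smooth the kernel. For integrands as simple as $f(x)=x_1$, the method gives no rate improvement over Monte Carlo, and in high dimension it is slower.

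**Boundary Functions:** On a bounded domain, Stein's identity needs a boundary condition. OCBG impose it by multiplying the kernel by a smooth function $\delta$ that vanishes on the boundary. At a vertex $v$ of the cube, $\delta$ vanishes to order $d$, and so every $g\in\mathcal H_+$ satisfies $\Pi g=g(v)$.

Informally, an interpolant can then learn the integral in two ways: from Stein's identity, or by extrapolating to a vertex. Inside $\mathcal H_+$ the second way is more accurate, so the minimum-norm interpolant adopts it. Outside $\mathcal H_+$ it can give the wrong answer.

**Technical Contribution:** Take independent samples from a smooth positive density on the cube, $d\ge2$, with a fixed Sobolev kernel and the product boundary function. We prove the following.

- The quadrature weights concentrate, in total variation, on the samples nearest the vertices (Theorem 1).
- For continuous $f$, a vertex value different from $\Pi f$ forces a root mean square error of order at least $n^{-1/2}$. Variation of $f$ along a face of codimension $j\ge2$ forces order at least $n^{-1/j-(j-1)/d}$ (Theorem 2).
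- For smooth $f\notin\mathcal H_+$, no ridge parameter restores (1) when $a\wedge b\ge2$. Our upper and lower exponents agree in the limit of smooth kernels (Theorem 3).

For compactly supported continuous integrands with non-zero integral, the inconsistency and the $n^{-1/2}$ barrier extend to all convex polytopes and all smooth boundary functions that are positive in the interior (Theorem 4).

**Relation to Earlier Work:** Oates, Girolami and Chopin (2017) and Lam and Zhang (2023) give upper bounds for regularised control functionals under source conditions. Barp et al. (2022) obtain rates under a Sobolev condition on $f$, using a second-order operator on a compact manifold. Our results rule out an analogue for the construction studied here.

The divergence of a smooth field that vanishes on the boundary of a polygon must vanish at the corners. This is classical, and Proposition 1 is an elementary version, on the cube, of the characterisation by Arnold, Scott and Vogelius (1988). The new results concern the effect of this constraint on interpolation at random points. Although the constraint lives on a null set, it changes the estimate by an amount of order one.

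Gorham and Mackey (2017) showed that kernel Stein discrepancies on $\mathbb R^d$ can miss off-target samples that escape to infinity. Li, Zhang and Lin (2023) give lower bounds for kernel interpolation of noisy data. Here the domain is compact, the samples are exact and there is no noise.

**Outline:** Section 2 defines the estimators and states the results. Section 3 gives examples and Section 4 concludes. All proofs are in the supplement, Section 5.

## 2 Methods

### 2.1 Set-up and Notation

Let $d\ge2$, and let $X_1,\dots,X_n$ be independent draws from $\Pi$, which has density $\pi$ on a bounded open set $\mathcal X\subset\mathbb R^d$. Write $\sigma^2(g)=\Pi[(g-\Pi g)^2]$. We use three assumptions.

- **(B1)** $\pi\in C^\infty(\bar{\mathcal X})$ and $\pi>0$ on $\bar{\mathcal X}$.
- **(B2)** The kernel is $\delta(x)\delta(x')\tilde k(x,x')$. Here $\tilde k$ is fixed, and its reproducing kernel Hilbert space $\tilde{\mathcal H}$ is norm-equivalent to $H^{s+1}(\mathcal X)$ for some $s>d/2$.
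- **(B3)** $\mathcal X=(0,1)^d$ and $\delta=\prod_{l=1}^d\delta_l$, where $\delta_l(x)=x_l(1-x_l)$.

The Wendland and Matérn kernels used by OCBG satisfy (B2) with $s=b+(d+1)/2$. Some results need only a weaker form of (B3).

- **(B3′)** $\mathcal X$ is the interior of a convex polytope, and $\delta\in C^\infty(\bar{\mathcal X})$ is positive in $\mathcal X$ and zero on $\partial\mathcal X$.

Let $\mathcal V$ be the set of vertices of the cube, and $\Sigma$ the union of its closed faces of codimension two.

For random variables, $Y_m=O_{\mathrm P}(Z_m)$ means that $\lim_{K\to\infty}\limsup_m\mathbb P(|Y_m|>KZ_m)=0$. For lower bounds we write
$$Y_m\succeq a_m\quad\text{if}\quad\liminf_{m\to\infty}\mathbb P(Y_m\ge\gamma a_m)>0\ \text{ for some }\gamma>0 .$$

### 2.2 Control Functionals

The space $\mathcal H_0$ consists of the functions $\pi^{-1}\nabla\cdot(\pi\delta\phi)$, $\phi\in\tilde{\mathcal H}^d$, each normed by its smallest preimage. Multiplication by $\pi$ is an isomorphism of $H^{s+1}$. Hence the elements of $\mathcal H_0$ are exactly
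$$\psi=\pi^{-1}\nabla\cdot(\delta\phi),\quad\phi\in (H^{s+1})^d,\qquad\text{with}\quad\|\psi\|_{\mathcal H_0}\asymp\min_\phi\|\phi\|_{H^{s+1}}.\tag{2}$$
They satisfy $\Pi\psi=0$, and $\mathcal H_0$ embeds continuously in $H^s\subset C(\bar{\mathcal X})$.

On $\mathcal H_+=\mathbb R+\mathcal H_0$ put $\|\beta+\psi\|^2=\beta^2/c+\|\psi\|_{\mathcal H_0}^2$ for a fixed $c\in(0,\infty]$. The value $c=\infty$ gives a seminorm and corresponds to the limit considered by OCBG.

Let $f_m$ be the element of least norm that interpolates $f$ at $X_1,\dots,X_m$. It exists almost surely (Lemma 2) and is linear in the data. It defines a quadrature rule and a sample-splitting estimator:
$$\beta_m:=\Pi f_m=\sum_{i=1}^m w_if(X_i),\qquad I_{m,n}:=\beta_m+\frac1{n-m}\sum_{i=m+1}^n(f-f_m)(X_i).$$

Given the first $m$ samples, $I_{m,n}$ is unbiased with variance $\sigma^2(f-f_m)/(n-m)$. Rates in $n$ will always refer to $m\asymp n-m\asymp n$. A bound $\sigma(f-f_m)\succeq a_m$ then gives a root mean square error (RMSE) of order at least $n^{-1/2}a_m$. This remains true if the error is restricted to an event of probability tending to one, such as the fill-distance event used by OCBG.

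### 2.3 Theoretical Results

We begin by identifying the smooth integrands in $\mathcal H_+$.

**Proposition 1.** *Assume (B1–3) and let $f\in C^\infty(\bar{\mathcal X})$. Then $f\in\mathcal H_+$ if and only if $f=\Pi f$ on $\Sigma$. In that case $\|f\|\le C\|f\|_{C^t}$, where $t=\lceil s\rceil+d+1$ and $C$ does not depend on $f$.*

#### 2.3.1 The Quadrature Rule

**Theorem 1.** *Assume (B1–3).*

*(i) We have $\sum_i|w_i|=O_{\mathrm P}(1)$, and $\sum_iw_i\to1$ in probability. For every sequence $R_m\to\infty$,*
$$\sum_{i:\ \operatorname{dist}(X_i,\mathcal V)>R_mm^{-1/d}}|w_i|\longrightarrow0\quad\text{in probability.}$$

*(ii) For all $f\in C(\bar{\mathcal X})$, $v\in\mathcal V$ and $\eta>0$, we have $\liminf_m\mathbb P(|\beta_m-f(v)|<\eta)>0$.*

*Consequently, for $f\in C(\bar{\mathcal X})$, $\beta_m\to\Pi f$ in probability if and only if $f(v)=\Pi f$ at every vertex.*

The sum in (i) omits only $O_{\mathrm P}(R_m^d)$ samples, and $R_m$ may grow arbitrarily slowly. All the other samples together receive negligible weight.

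#### 2.3.2 The Sample-Splitting Estimator

Sample splitting removes the bias of $\beta_m$. The next result shows that the error reappears as variance.

**Theorem 2.** *Assume (B1–3) and let $f\in C(\bar{\mathcal X})$.*

*(i) If $f(v)\ne\Pi f$ at some vertex, then $\sigma(f-f_m)\succeq1$.*

*(ii) If $f$ is non-constant on a face of codimension $j$, where $2\le j\le d-1$, then*
$$\sigma(f-f_m)\succeq m^{\frac12-\frac1j-\frac{j-1}d}.$$

*(iii) If $f\in C_c^\infty(\mathcal X)$, then $\sigma(f-f_m)=O_{\mathrm P}(m^\epsilon)$ for every $\epsilon>0$. Thus the exponent in (i) cannot be raised in general.*

By Proposition 1, a smooth $f\notin\mathcal H_+$ falls under (i), or under (ii) with $j=2$. Its RMSE is therefore at least of order $n^{-1/2-1/d}$. So for smooth integrands and $a\wedge b\ge2$, the hypothesis $f\in\mathcal H_+$ is *necessary* for (1).

#### 2.3.3 Regularisation and Other Boundary Functions

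For $\lambda>0$, let $f_{m,\lambda}$ minimise
$$J(g)=\frac1m\sum_{i=1}^m(f-g)(X_i)^2+\lambda\|g\|^2$$
over $\mathcal H_+$, and put $f_{m,0}=f_m$.

**Theorem 3.** *Assume (B1–3) and let $f\in C^\infty(\bar{\mathcal X})\setminus\mathcal H_+$. Then*
$$\inf_{\lambda\ge0}\sigma(f-f_{m,\lambda})\succeq m^{-\frac1d\cdot\frac{s+d/2}{s+1}}.$$
*Conversely, for $\lambda=m^{-2s/d}$,*
$$\sigma(f-f_{m,\lambda})=O_{\mathrm P}\big(m^{-\frac1d\cdot\frac{s}{s+d+3}}\big).$$

The lower bound covers data-dependent choices of $\lambda$. Its exponent is less than $2/d$ for every $s>d/2$, and both exponents tend to $1/d$ as $s\to\infty$.

Changing the smooth scalar function $\delta$ does not cure the problem.

**Theorem 4.** *Assume (B1), (B2) and (B3′). For every compact $\mathcal K\subset\mathcal X$, we have $\sum_{i:X_i\in\mathcal K}|w_i|\to0$ in probability. If $f\in C_c(\mathcal X)$ and $\Pi f\ne0$, then $\beta_m\to0$ in probability and $\sigma(f-f_m)\succeq1$.*

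### 2.4 Commentary

**On the Assumptions:** A field in $C^1(\bar{\mathcal X})$ that vanishes on two adjacent facets has zero Jacobian where they meet. So, on the cube, the identity $g=\Pi g$ on $\Sigma$ holds throughout $\mathcal H_+$ for any kernel satisfying assumptions (A3–5) of OCBG. Our rates use the more specific structure in (B2).

**On the Results:** The lower bounds concern one fixed integrand and one fixed density, and they hold with probability bounded away from zero. They do not contradict the theorem of OCBG, which assumes $f\in\mathcal H_+$. They are asymptotic, and a target with little mass near the vertices may need a very large sample before the effect appears.

**On Error Assessment:** Let $\mathbf K_0$ be the Gram matrix of $\mathcal H_0$. When $c=\infty$, the kernel Stein discrepancy of the weighted sample is $(\mathbf 1^\top\mathbf K_0^{-1}\mathbf 1)^{-1/2}$. This equals the largest $|\Pi g|$ over all $g$ with $\|g\|\le1$ that vanish on the sample. By Lemma 1 it is $O_{\mathrm P}(m^{-1/2-s/d})$. The discrepancy therefore reports rapid convergence while the rule is inconsistent.

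**On a Remedy:** Stein's identity only needs the normal component of the field to vanish on the boundary. This observation is not new (Gorham and Mackey, 2015), and coordinate-wise multipliers appear in Shi, Liu and Mackey (2022) and Xu (2022). It is enough to remove the obstruction.

**Proposition 2.** *Assume (B1–3), but define $\mathcal H_0$ with $(\delta_1\phi_1,\dots,\delta_d\phi_d)$ in place of $\delta\phi$. Then every $f\in C^\infty(\bar{\mathcal X})$ lies in $\mathcal H_+$, and both $|\beta_m-\Pi f|$ and $\sigma(f-f_m)$ are $O_{\mathrm P}((m^{-1}\log m)^{s/d})$.*

## 3 Examples

### 3.1 Posterior Means

Let $f(x)=x_1$, with any target and kernel satisfying (B1–3). The vertex values are $0$ and $1$, whereas $0<\Pi f<1$. Hence $\beta_m$ is inconsistent.

Moreover, $f$ is non-constant on some face of each codimension $j\le d-1$. Theorem 2 gives
$$\mathrm{RMSE}(I_{m,n})\gtrsim n^{-\theta_d},\qquad\theta_d=\frac12\wedge\min_{2\le j\le d-1}\Big(\frac1j+\frac{j-1}d\Big),$$
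with $\theta_2=\frac12$. Taking $j=3$ shows that $\theta_d<\frac12$ for $d\ge13$. Taking $j=\lceil\sqrt d\,\rceil$ shows that $\theta_d\le2/\sqrt d$. As $d$ grows, the exponent in (1) stays at least $\frac12$, up to $\epsilon$, whereas the exponent for a posterior mean tends to zero.

### 3.2 A Trigonometric Test Function

OCBG simulate with $\Pi$ uniform and $f(x)=1+\sin(2\pi\omega x_1)$, $\omega\in\{1,3\}$. This function happens to equal its integral at every vertex.

For $d=2$ we have $\Sigma=\mathcal V$, so $f\in\mathcal H_+$ and (1) applies. For $d\ge3$ the function varies along the face $x_2=x_3=0$. The RMSE is then at least of order $n^{-1/2-1/d}$, whatever the value of $b$.

OCBG report that the gain over Monte Carlo disappears at $d=3$, which is where membership of $\mathcal H_+$ is lost. Their experiments use finite samples and a tuned bandwidth, so our theorems do not establish that this is the cause.

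## 4 Conclusion

For independent samples and a fixed Sobolev kernel with the product boundary function, the fast rates of OCBG cannot be extended to any further $C^\infty$ integrand once $a\wedge b\ge2$. The failure can be severe enough to make variance reduction polynomially harmful. It comes from the boundary condition and is avoided by imposing that condition one coordinate at a time.

Three questions remain open: (i) whether the exponents in Theorem 2(ii) are attained; (ii) what happens with Markov chain samples or a data-dependent bandwidth; and (iii) when the non-negative weights of Liu and Lee (2017) avoid the collapse.

## 5 Supplement

### 5.1 Additional Notation

Throughout, $m$ is large and
$$h:=m^{-1/d},\qquad N(g):=h^{s+d/2}\|g\|.$$
Constants $C$ do not depend on $m$, on the sample, or on the scale parameters $\ell,r,\epsilon$. The minimal interpolant of $f$ on a finite set $D$ is $f_D$.

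A *cell* of size $\ell\le1$ is a subset of $\bar{\mathcal X}$ that is a translate of $\ell[0,1]^d$ or of $\ell\bar{\mathcal X}$. We write $|u|_{\tau,Q}$ for the Sobolev–Slobodeckij seminorm of order $\tau$ on $Q$. For cells with disjoint interiors, $\sum_Q|u|_{\tau,Q}^2\le|u|_{\tau,\mathcal X}^2$. We use two standard facts about a cell $Q$ of size $\ell$.

**(F1)** If $\tau>d/2$ and $u\in H^\tau$, there is a polynomial $p$ of degree less than $\tau$ with
$$\|u-p\|_{\infty,Q}\le C\ell^{\tau-d/2}|u|_{\tau,Q}.$$
If $\tau>d/2+1$, the same bound holds for $\ell\|\nabla(u-p)\|_{\infty,Q}$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling.

**(F2)** Polynomials of bounded degree satisfy Markov's inequality $\ell\|\nabla p\|_{\infty,Q}\le C\|p\|_{\infty,Q}$. Hence $|p|\ge\frac12\|p\|_{\infty,Q}$ on a fixed fraction of $Q$, and $\|p\|_{\infty,Q}\le C\ell^{-d/2}\|p\|_{L^2(Q)}$. We apply this only to degrees bounded in terms of $s$ and $d$.

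Together these give
$$\|u\|_{\infty,Q}\le C\ell^{-d/2}\|u\|_{L^2(Q)}+C\ell^{s-d/2}|u|_{s,Q}.\tag{3}$$

Fix a partition of each reference cell into finitely many small pieces of positive volume, and scale it with the cell. Say that $D$ *fills* $Q$ if it meets every piece. If the pieces are small enough, (F2) then gives $\|p\|_{\infty,Q}\le2\max_{D\cap Q}|p|$. A sample of size $m-1$ or $m$ fails to fill $Q$ with probability at most $C\exp(-m\ell^d/C)$.

Divide the cube into a grid of cells whose volume is a large multiple of $m^{-1}\log m$. With probability tending to one, the sample fills them all. Applying (F1) in each cell and summing gives, simultaneously for all $u\in H^s$,
$$\|u\|_{L^2}^2\le C\frac{\log m}m\sum_{i=1}^mu(X_i)^2+C\Big(\frac{\log m}m\Big)^{2s/d}|u|_{s,\mathcal X}^2.\tag{4}$$
This is a standard sampling inequality (Narcowich, Ward and Wendland, 2005; Wendland and Rieger, 2005).

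### 5.2 Proofs of the Propositions

For smooth $G$ on the cube, define
$$\mathsf L_kG=(1-x_k)G|_{x_k=0}+x_kG|_{x_k=1},\qquad\mathsf M_kG=6\delta_k\int_0^1G\,\mathrm dx_k,\qquad\mathsf R_kG=\int_0^{x_k}(G-\mathsf M_kG),$$
where the last integral is in the $k$th variable. These operators are bounded on $C^t$, and $\partial_k\mathsf R_k=I-\mathsf M_k$. Both $\mathsf M_kG$ and $\mathsf R_kG$ vanish on $\{\delta_k=0\}$. For $l\ne k$, they vanish on $\{\delta_l=0\}$ whenever $G$ does. Also $\int\mathsf M_kG=\int G$ and $\mathsf M_d\cdots\mathsf M_1G=6^d\delta\int G$.

*Proof of Proposition 1.* Necessity follows from (2), since $\delta$ and $\nabla\delta$ vanish on $\Sigma$.

For sufficiency, put $G=\pi(f-\Pi f)$. This has integral zero and vanishes on $\Sigma$. The operators $\mathsf L_k$ commute, and $\mathsf L_k\mathsf L_lG=0$ for $k\ne l$. Therefore
$$G=\prod_l(I-\mathsf L_l)G+\sum_k\mathsf L_k\prod_{l\ne k}(I-\mathsf L_l)G.$$
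So $G=\sum_kG_k$, where $G_k$ vanishes on $\{\delta_l=0\}$ for every $l\ne k$.

The function $W=\sum_k\mathsf M_kG_k$ vanishes on $\partial\mathcal X$ and has integral zero. Define a field $V$ by $V_k=\mathsf R_k(G_k+\mathsf M_{k-1}\cdots\mathsf M_1W)$. It vanishes on $\partial\mathcal X$, and telescoping gives
$$\nabla\cdot V=(G-W)+(W-\mathsf M_d\cdots\mathsf M_1W)=G.$$
Division by each $\delta_l$ costs one derivative. Thus $\phi=V/\delta$ is smooth, with $\|\phi\|_{C^{t-d}}\le C\|f\|_{C^t}$. Since $t-d\ge s+1$, the result follows from (2). ∎

*Proof of Proposition 2.* The modified fields have zero normal component, so elements of $\mathcal H_0$ still integrate to zero. With $G=\pi(f-\Pi f)$, the field $V_k=\mathsf R_k\mathsf M_{k-1}\cdots\mathsf M_1G$ has divergence $G$, and $V_k/\delta_k$ is smooth. So $f\in\mathcal H_+$ and $\|f_m\|\le\|f\|$. Now apply (4) to $f-f_m$. ∎

### 5.3 Proof of Theorem 1

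For a finite set $D$, let $\kappa(D)$ be the least constant such that
$$|\Pi g|\le\kappa(D)N(g)\quad\text{for all }g\in\mathcal H_+\text{ that vanish on }D.$$

**Lemma 1.** *Assume (B1), (B2) and (B3′), and let $v$ be a vertex. If $D$ fills $Q=v+\ell(\bar{\mathcal X}-v)$, then $\kappa(D)\le C(\ell/h)^{s+d/2}$. In particular, $\kappa(D)=O_{\mathrm P}(1)$ for a sample of size $m-1$ or $m$.*

*Proof.* The lowest non-zero homogeneous Taylor term of $\delta$ at $v$, if there is one, vanishes on each facet hyperplane through $v$. There are at least $d$ such hyperplanes. So $\delta$ vanishes to order at least $d$ at $v$.

Write $g=\beta+\pi^{-1}\nabla\cdot(\delta\phi)$ with $\|\phi\|_{H^{s+1}}\le C\|g\|$. Then also $\|\phi\|_{C^1}\le C\|g\|$. Let $p$ approximate $\phi$ on $Q$ as in (F1). Let $T_1$ and $T_2$ be the Taylor polynomials at $v$ of $1/\pi$ and $\delta$, of degree $\lceil s\rceil+d$. Put
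$$P=\beta+T_1\nabla\cdot(T_2p).$$
On $Q$ we have $|T_2|\le C\ell^d$ and $|\nabla T_2|\le C\ell^{d-1}$. Hence
$$\|g-P\|_{\infty,Q}\le C\big(\ell^{s+d}+\ell^{d-1}\ell^{s+1-d/2}\big)\|g\|\le C\ell^{s+d/2}\|g\|.$$
If $g$ vanishes on $D$ and $D$ fills $Q$, it follows that $\|P\|_{\infty,Q}\le C\ell^{s+d/2}\|g\|$. Since $d\ge2$, we have $P(v)=\beta=\Pi g$, which proves the bound. For the last assertion, take $\ell=Kh$ with $K$ large. ∎

The next lemma constructs interpolants without assuming that the points are well separated. For $x\in D$, put
$$\Gamma_x=\prod_{z\in D:\ 0<|z-x|\le4h}\frac{20h}{|z-x|},\qquad\Lambda(x)=h^{-d}\max_k\,(h+\delta_k(x))\prod_{l\ne k}\delta_l(x),\qquad A_x=\frac{\Gamma_x}{\Lambda(x)}.$$

**Lemma 2.** *Assume (B1–3) and $h\le\frac18$. For any finite $D\subset\mathcal X$ and any values $(u_x)_{x\in D}$, there is an interpolant $\psi\in\mathcal H_0$ with*
$$N(\psi)\le C\Big(\sum_{x\in D}u_x^2A_x^2\Big)^{1/2}.$$
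*Under (B3′) the same holds for small $h$, with $A_x=h^d\Gamma_x$, provided $u_x=0$ outside a compact set $\mathcal K\subset\mathcal X$. The constants then depend on $\mathcal K$.*

*Proof.* **Step #1: A local Lagrange function.** Fix $x\in D$ and let $\nu=\nu_x$ be the number of factors in $\Gamma_x$. Taking the product over the same points, set
$$P(y)=\prod_z\frac{(y-z)\cdot(x-z)}{|x-z|^2}.$$
For $|y-x|\le6h$ we have $h^{|\alpha|}|\partial^\alpha P(y)|\le(\nu+1)^{|\alpha|}2^{-\nu}\Gamma_x$.

Split $\{h<|y-x|<2h\}$ into $\nu+1$ open shells of equal width. One of them contains no point of $D$. Let $\chi$ be a smooth radial cut-off that falls from $1$ to $0$ strictly inside this shell. Then $\chi$ is constant near each point of $D$, and we can arrange that $h^{|\alpha|}|\partial^\alpha\chi|\le C(\nu+1)^{|\alpha|}$.

**Step #2: Inverting the divergence.** Let $k$ attain the maximum in $\Lambda(x)$. By reflection, assume $x_k\le\frac12$. Put $\xi=0$ if $x_k\le4h$, and $\xi=x_k$ otherwise. Integrating in the $k$th variable, define
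$$U(y)=\frac1{\delta_k(y)}\int_\xi^{y_k}P,\qquad\phi_x=\frac{\pi(x)\,\chi\,U}{\prod_{l\ne k}\delta_l(x)}\,\mathbf e_k .$$
We have $\nabla\cdot(\delta U\mathbf e_k)=P\prod_{l\ne k}\delta_l$. So $\pi^{-1}\nabla\cdot(\delta\phi_x)$ equals $1$ at $x$ and $0$ on the rest of $D$.

If $\xi=0$, then $U(y)=(1-y_k)^{-1}\int_0^1P(y_1,\dots,\tau y_k,\dots,y_d)\,\mathrm d\tau$. If $\xi=x_k$, then $\delta_k(y)\asymp x_k>4h$ on the support of $\chi$. In both cases, on that support,
$$h^{|\alpha|}|\partial^\alpha U|\le C\frac h{h+\delta_k(x)}(\nu+1)^{|\alpha|}2^{-\nu}\Gamma_x .$$
The factor $2^{-\nu}$ absorbs any fixed power of $\nu+1$. Hence, for $|\alpha|\le\lceil s\rceil+1$,
$$(\nu_x+1)^{1/2}|\partial^\alpha\phi_x|\le Ch^{1-d-|\alpha|}A_x .$$
Under (B3′) and for $x\in\mathcal K$, take instead $\phi_x=\pi(x)\chi\,\delta^{-1}\big(\int_{x_1}^{y_1}P\big)\mathbf e_1$. It satisfies the same bound with $A_x=h^d\Gamma_x$.

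**Step #3: Summation.** Put $\phi=\sum_xu_x\phi_x$. A point in the support of $\phi_x$ lies in at most $\nu_x+1$ supports, and each support has volume at most $Ch^d$. By the Cauchy–Schwarz inequality,
$$\|\phi\|_{H^\tau}\le Ch^{1-d/2-\tau}\Big(\sum_xu_x^2A_x^2\Big)^{1/2}$$
for integers $0\le\tau\le\lceil s\rceil+1$. The interpolation inequality for Sobolev norms extends this to $\tau=s+1$. Now use (2). ∎

*Proof of Theorem 1.* **Step #1: Moments.** Let $1<q<2$. Suppose the points other than $x$ are at most $m$ independent draws from a density bounded by $2\|\pi\|_\infty$. Since $q<d$,
$$\mathbb E[\Gamma_x^q\mid x]\le\Big(1+C\int_{|z|\le4h}(h/|z|)^q\,\mathrm dz\Big)^m\le(1+Ch^d)^m\le C.\tag{5}$$

Now take $q<d/(d-1)$. Let $Z_R^2$ be the sum of $A_{X_i}^2$ over the samples with $\operatorname{dist}(X_i,\mathcal V)>Rh$. Substituting $x=hz$ in each of the $2^d$ corner subcubes gives
$$\mathbb EZ_R^q\le C\int_{z\in(0,\infty)^d,\ |z|>R}\Big(\max_k\,(1+z_k)\prod_{l\ne k}z_l\Big)^{-q}\mathrm dz.\tag{6}$$
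The integrand is integrable over the whole orthant. Indeed, the region where $z_1$ is the smallest coordinate contributes at most
$$\int_0^\infty(1+z_1)^{-q}\Big(\int_{z_1}^\infty u^{-q}\,\mathrm du\Big)^{d-1}\mathrm dz_1=C\int_0^\infty(1+z_1)^{-q}z_1^{-(q-1)(d-1)}\,\mathrm dz_1,$$
which is finite because $q>1$ and $(q-1)(d-1)<1$.

Thus $Z_0=O_{\mathrm P}(1)$, and $Z_{R_m}\to0$ in probability. By Lemma 2, for bounded $f$,
$$N(f_m)=O_{\mathrm P}(1).\tag{7}$$

**Step #2: The weights.** Let $\kappa=\kappa(\{X_1,\dots,X_m\})$. For an index set $\mathcal I$, consider the data $u_{X_i}=\operatorname{sign}(w_i)1_{i\in\mathcal I}$. Let $g$ be their minimal interpolant and $\psi$ the interpolant from Lemma 2. Then $g-\psi$ vanishes on the sample and $\|g\|\le\|\psi\|$, so
$$\sum_{i\in\mathcal I}|w_i|=\Pi(g-\psi)\le2\kappa N(\psi)\le C\kappa\Big(\sum_{i\in\mathcal I}A_{X_i}^2\Big)^{1/2}.\tag{8}$$
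Comparing the constant $1$ with its minimal interpolant gives, in the same way, $|1-\sum_iw_i|\le2\kappa N(1)$, and $N(1)\to0$. Lemma 1 and Step #1 now prove (i).

**Step #3: One vertex can dominate.** Fix $v\in\mathcal V$ and $\epsilon>0$. Let $E$ be the event that the sample fills the corner cell $Q$ of size $\epsilon h$ at $v$. The counts in the pieces of $Q$ converge to independent Poisson variables with positive means. So $\liminf_m\mathbb P(E)>0$. On $E$ we have $\kappa\le C\epsilon^{s+d/2}$.

Let $Z^2$ be the sum of $A_{X_i}^2$ over $|X_i-v|>\frac12$. For large $m$ it depends only on the samples outside $Q$. Condition on the indices and positions of the samples in $Q$. The others are then independent, with density at most $2\|\pi\|_\infty$. So (5) and (6) give $\mathbb E[Z^q\mid E]\le C$, with $C$ independent of $\epsilon$.

By Markov's inequality and (8), with probability at least $\mathbb P(E)/2$,
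$$\sum_{|X_i-v|>1/2}|w_i|\le C\epsilon^{s+d/2}.$$
By (i) with $R_m=h^{-1/2}$, and continuity of $f$ at $v$,
$$\beta_m-f(v)=\sum_{|X_i-v|>1/2}w_i\big(f(X_i)-f(v)\big)+o_{\mathrm P}(1).$$
Taking $\epsilon$ small proves (ii). In the consistency criterion, sufficiency follows from (i) and necessity from (ii). ∎

### 5.4 Proofs of Theorems 2–4

A large value of $\Pi(f-f_m)$ does not by itself imply a large variance, because the residual might be nearly constant away from the sample. We exclude this by replacing one sample point, a device familiar from stability analysis (Bousquet and Elisseeff, 2002).

Let $D$ consist of $m-1$ independent draws from $\Pi$, and let $X'$ be a further draw. Let $X$ be an independent point, with a density to be specified. Put
$$e=f-f_{D\cup\{X\}},\qquad e'=f-f_{D\cup\{X'\}},\qquad\Delta=e'-e,\qquad S=\sigma(e)+\sigma(e').$$
Then $\Delta\in\mathcal H_+$ vanishes on $D$, with $\Delta(X)=e'(X)$ and $\Delta(X')=-e(X')$.

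Each of the two interpolants is also the minimal interpolant of its own values on $D\cup\{X,X'\}$. By linearity, so is $\Delta$. Lemma 2, applied to this larger set, and the definition of $\kappa$ give
$$N(\Delta)\le C\big(A_X|e'(X)|+A_{X'}|e(X')|\big),\qquad|\Pi\Delta|\le\kappa(D)N(\Delta).\tag{9}$$
With probability tending to one, $|X-X'|>4h$. So (5) gives $\Gamma_X,\Gamma_{X'}=O_{\mathrm P}(1)$.

**Lemma 3.** *Assume (B1), (B2) and (B3′), and let $f\in C(\bar{\mathcal X})$. Then $\beta_m-\Pi f=O_{\mathrm P}(\sigma(f-f_m))$.*

*Proof.* Take $X\sim\Pi$ and put $B=|\Pi e|+|\Pi e'|$.

**Step #1: The size of $\Delta$.** The point $X$ is independent of $e'$, and $X'$ is independent of $e$. By Chebyshev's inequality, both $e'(X)-\Pi e'$ and $e(X')-\Pi e$ are $O_{\mathrm P}(S)$. With probability as close to one as we wish, $X$ and $X'$ lie in a fixed compact subset of $\mathcal X$. Hence (9) yields
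$$N(\Delta)+|\Pi\Delta|=O_{\mathrm P}\big(h^d(B+S)\big).$$

**Step #2: The variance near $X$.** Let $Q$ be the cube of the grid $h\mathbb Z^d$ that contains $X$. It lies in $\mathcal X$ with probability tending to one. We claim that
$$\|\Delta-\Pi\Delta\|_{L^2(Q)}=O_{\mathrm P}(h^{d/2}S).$$
For $e'$, independence gives $\mathbb E[\int_Q(e'-\Pi e')^2\,\mathrm d\Pi\mid D,X']\le Ch^d\sigma^2(e')$.

For $e$, label the points of $D\cup\{X\}$ so that $X$ is the $m$th. Let $n_i$ count the points in the grid cube of the $i$th point. Let $u_i$ be the fraction of $\sigma^2(e)$ contributed by that cube, with $0/0=0$. Then $\sum_iu_i/n_i\le1$, and exchangeability gives $\mathbb E[u_m/n_m]\le1/m$. Since $\mathbb En_m\le C$, we obtain $u_m=O_{\mathrm P}(h^d)$. This proves the claim.

**Step #3: Conclusion.** Apply (3) to $\Delta-\Pi\Delta$ on a subcube of $Q$ of side $\epsilon h$ that contains $X$. Recall that $\Delta(X)=\Pi e'+O_{\mathrm P}(S)$. For every $\eta>0$ there is then a $K$ such that, for large $m$ and with probability at least $1-\eta$,
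$$|\Pi e'|\le K\epsilon^{-d/2}S+K(\epsilon^{s-d/2}+h^d)(B+S)\quad\text{for all }\epsilon\in(0,1].$$
By symmetry the same holds for $|\Pi e|$. Adding the two bounds and taking $\epsilon$ small gives $B=O_{\mathrm P}(S)$.

Given $D$, the functions $e$ and $e'$ are independent and identically distributed. Jensen's inequality therefore gives $\mathbb P(|\Pi e|>K\sigma(e))^2\le\mathbb P(B>KS)$ for every $K$, and the lemma follows. ∎

The last lemma describes $\mathcal H_0$ near a face $F$ of codimension $j\ge2$. By symmetry take $F=\{x_1=\dots=x_j=0\}$, and put $T_r=[0,r]^j\times[0,1]^{d-j}$.

**Lemma 4.** *Assume (B1–3).*

*(a) If $\psi\in\mathcal H_0$, $x\in T_r$ and $r\le\ell\le1$, then*
$$|\psi(x)|\le Cr^{j-1}\big(\ell^{1-j-d/2}\sigma(\psi)+\ell^{s+1-d/2}\|\psi\|\big).$$

*(b) Let $f\in C(\bar{\mathcal X})$ and let $\mathcal B\subset\mathbb R$ be compact. Suppose that $f-\beta\not\equiv0$ on $F$ for every $\beta\in\mathcal B$. Then there is $\gamma>0$ such that*
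$$\Pi\big(|f-\beta-\psi|\ge\gamma\ \big|\ T_r\big)\ge\gamma$$
*for all $\beta\in\mathcal B$, $0<r\le\gamma$ and $\psi\in\mathcal H_0$ with $r^{s+j/2}\|\psi\|\le\gamma$.*

*Proof.* Represent $\psi$ as in (2), with $\|\phi\|_{H^{s+1}}\le C\|\psi\|$. Let $Q\subset T_\ell$ be a cubic cell of size $\ell$. Approximate $\phi$ on $Q$ by $p$ as in (F1), and put $P=\nabla\cdot(\delta p)$. Every monomial of $P$ has degree at least $j-1$ in $x_1,\dots,x_j$.

On $T_r$ we have $|\delta|\le r^j$ and $|\nabla\delta|\le Cr^{j-1}$. Hence, for $r\le\ell$,
$$|\pi\psi-P|\le Cr^{j-1}\ell^{s+1-d/2}|\phi|_{s+1,Q}\quad\text{on }Q\cap T_r.\tag{10}$$

(a) Choose $Q$ to contain $x$. Rescaling $Q$ to the unit cube and using the order of vanishing of $P$ gives
$$|P(x)|\le C(r/\ell)^{j-1}\ell^{-d/2}\|P\|_{L^2(Q)}.$$
By (10) with $r=\ell$, we have $\|P\|_{L^2(Q)}\le C\sigma(\psi)+C\ell^{s+j}\|\psi\|$. Applying (10) once more, at $x$, proves (a).

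(b) By compactness and uniform continuity, there is $\theta>0$ with the following property. For every $\beta\in\mathcal B$ and all small $r$, the tube $T_r$ contains at least $\theta r^{j-d}$ cells of size $r$, with disjoint interiors, on which $|\pi(f-\beta)|\ge\theta$.

At least half of these cells satisfy $|\phi|_{s+1,Q}^2\le C\theta^{-1}r^{d-j}\|\psi\|^2$. On such a cell, (10) with $\ell=r$ gives
$$|\pi\psi-P|\le C\theta^{-1/2}r^{s+j/2}\|\psi\|\le C\theta^{-1/2}\gamma.$$
Pick $y\in Q\cap F$. Since $P(y)=0$, the polynomial $\pi(y)(f(y)-\beta)-P$ has modulus at least $\theta$ at $y$. By (F2) it has modulus at least $\theta/2$ on a fixed fraction of $Q$. For small $\gamma$, it differs from $\pi(f-\beta-\psi)$ by at most $\theta/4$ on $Q$. Summing over these cells, and decreasing $\gamma$ if necessary, proves (b). ∎

*Proof of Theorem 2(i).* Theorem 1(ii) gives $|\beta_m-\Pi f|\succeq1$. Now apply Lemma 3. ∎

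*Proof of Theorem 2(ii).* Put $r=m^{-1/j}$, so that $r^j=h^d$ and $r/h\to0$. The claimed order is
$$a_m=h^{d/2}(h/r)^{j-1}=m^{\frac12-\frac1j-\frac{j-1}d}.$$
We use the replacement construction with $X\sim\Pi(\cdot\mid T_r)$.

**Step #1: The new point is badly predicted.** Write $f_{D\cup\{X'\}}=\beta'+\psi'$ with $\psi'\in\mathcal H_0$. Theorem 1(i) gives $\beta'=O_{\mathrm P}(1)$, and (7) gives $r^{s+j/2}\|\psi'\|=O_{\mathrm P}((r/h)^s)$.

Since $f$ is non-constant on $F$, Lemma 4(b) applies with any compact $\mathcal B$. Choose one that contains $\beta'$ with probability at least $\frac34$ for large $m$. As $X$ is independent of $e'$, for large $m$ we obtain
$$\mathbb P(|e'(X)|\ge\gamma)\ge\gamma/2.\tag{11}$$

**Step #2: The correction has controlled norm.** After its first $j$ coordinates are divided by $r$, the point $X$ has a bounded density on the unit cube. Also $\Lambda(X)\ge h^{1-d}\prod_{l\ge2}\delta_l(X)$. Therefore
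$$A_X=O_{\mathrm P}(h^{d-1}r^{1-j})=O_{\mathrm P}(r/h).$$
Similarly, $\Lambda\ge h^{-d}\delta$ gives $A_{X'}=O_{\mathrm P}(h^d)$. By Chebyshev's inequality, Theorem 1(i) and (9),
$$|e(X')|\le|e(X')-\Pi e|+|\Pi e'|+|\Pi\Delta|=O_{\mathrm P}\big(S+1+N(\Delta)\big).$$
Insert this in (9) and absorb the term $h^dN(\Delta)$ on the left. This gives
$$N(\Delta)+|\Pi\Delta|=O_{\mathrm P}\Big(\frac rh\big[\,|e'(X)|+hr^{j-1}(1+S)\big]\Big).\tag{12}$$

**Step #3: The correction has large variance.** Apply Lemma 4(a) to $\Delta-\Pi\Delta$, with $\ell=\epsilon h$ and $r/h\le\epsilon\le1$. Since $s+1-d/2>1$,
$$|e'(X)|\le|\Pi\Delta|+C\epsilon^{1-j-d/2}\frac S{a_m}+C\epsilon\frac hrN(\Delta).$$
By (12), there is a $K\ge1$, independent of $\epsilon$, such that for large $m$ and with probability at least $1-\gamma/4$,
$$|e'(X)|\le C\epsilon^{1-j-d/2}\frac S{a_m}+K\Big(\epsilon+\frac rh\Big)\big[\,|e'(X)|+hr^{j-1}(1+S)\big].$$
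Take $\epsilon=1/(4K)$. The quantity $hr^{j-1}=h^{j+d/2}/a_m$ tends to zero and is at most $1/a_m$. Together with (11), this gives $S\succeq a_m$.

**Step #4: Return to an ordinary sample.** There are now $\gamma',p>0$ such that, for each large $m$, either $\sigma(e)$ or $\sigma(e')$ is at least $\gamma'a_m$ with probability at least $p$. In the second case we are done, since $e'$ is built from an ordinary sample.

In the first case, let $E=\{\sigma(f-f_m)\ge\gamma'a_m\}$, and let $\nu$ count the points of an ordinary $m$-sample in $T_r$. The event $E$ is symmetric in the sample points, so
$$p\le\mathbb P(E\mid X_m\in T_r)=\frac{\mathbb E[\nu1_E]}{\mathbb E\nu}\le\frac{(\mathbb E\nu^2)^{1/2}}{\mathbb E\nu}\,\mathbb P(E)^{1/2}.$$
The variable $\nu$ is binomial with mean $m\Pi(T_r)\asymp1$. Hence $\mathbb P(E)$ is bounded away from zero. ∎

*Proof of Theorem 2(iii).* On a compact set $\mathcal K\subset\mathcal X$ we have $A_x\le Ch^d\Gamma_x$. By (5), for each $q\in(1,2)$,
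$$\Big(\sum_{X_i\in\mathcal K}A_{X_i}^2\Big)^{1/2}\le Ch^d\Big(\sum_i\Gamma_{X_i}^q\Big)^{1/q}=O_{\mathrm P}(m^{1/q-1}).\tag{13}$$
With $\mathcal K=\operatorname{supp}f$, Lemma 2 gives $\|f_m\|=O_{\mathrm P}(h^{-s}m^{1/q-1/2})$. Apply (4) to $f-f_m$ and take $q$ close to $2$. ∎

*Proof of Theorem 3.* **Step #1: Lower bound.** The inequality $J(f_{m,\lambda})\le J(f_m)$ shows that $\|f_{m,\lambda}\|\le\|f_m\|$ for all $\lambda$. By (7), there is a $K$ such that $N(f_m)\le K$ with probability at least $\frac12$ for large $m$.

By Proposition 1, $f-\Pi f\not\equiv0$ on some face of codimension two. Apply Lemma 4(b) with
$$j=2,\qquad\mathcal B=\{\Pi f\},\qquad\psi=f_{m,\lambda}-\Pi f_{m,\lambda},\qquad r^{s+1}=\gamma h^{s+d/2}/K .$$
On the event $N(f_m)\le K$, simultaneously for all $\lambda$,
$$\sigma^2(f-f_{m,\lambda})=\Pi\big[(f-\Pi f-\psi)^2\big]\ge\gamma^3\,\Pi(T_r)\ge r^2/C.$$
This is the stated bound.

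**Step #2: Upper bound.** Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. For small $\ell$, put
$$\chi=\prod_{k<l}\big(1-\zeta(\delta_k/\ell)\zeta(\delta_l/\ell)\big),\qquad\beta=\frac{\Pi(\chi f)}{\Pi\chi},\qquad g=\beta+\chi(f-\beta).$$
Then $g=\beta=\Pi g$ on $\Sigma$, so Proposition 1 gives $\|g\|\le C\ell^{-t}$. Also $g$ is uniformly bounded and equals $f$ outside a set of volume at most $C\ell^2$.

With $\lambda=h^{2s}$ and $\ell=h^{s/(t+1)}$, we get
$$\mathbb EJ(f_{m,\lambda})\le\mathbb EJ(g)\le C(\ell^2+h^{2s}\ell^{-2t})\le C\ell^2.$$
By (4), with probability tending to one,
$$\sigma^2(f-f_{m,\lambda})\le C(\log m)^{2s/d}\big(J(f_{m,\lambda})+h^{2s}\big).$$
The strict inequality $t+1<s+d+3$ absorbs the logarithm. ∎

*Proof of Theorem 4.* Lemmas 1 and 3 hold under (B3′), and so does Lemma 2 for data supported in $\mathcal K$. Thus (8) and (13) give $\sum_{X_i\in\mathcal K}|w_i|=O_{\mathrm P}(m^{1/q-1})$, which tends to zero. Taking $\mathcal K=\operatorname{supp}f$ shows that $\beta_m\to0$ in probability. Since $\Pi f\ne0$, Lemma 3 gives $\sigma(f-f_m)\succeq1$. ∎
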